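# HOW MUCH OF THE REWARD DOES A RESILIENT EXPERT REVEAL?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An exactly optimal expert in a finite MDP determines no continuous parameter of a generic reward, because a whole open set of rewards explains it. We ask what changes when the expert is optimal against an adversary who perturbs its observations. With $n$ states and $m$ actions, rewards have $n(m-1)$ dimensions modulo shaping. We prove that a generic resilient expert reveals at most a fraction $1-1/m$ of them, and that this fraction is attained exactly on an open set of rewards. We also find the sharp bound for every limit on the number of states that can share an observation. In contrast, an expert facing fixed noise or a frozen adversary reveals at most $n-1$ dimensions. An adversary can expose linearly many dimensions under any transition kernel, and does so with high probability in grid worlds with Gaussian rewards. Finally, one resilient expert can determine a state-only reward up to scale and a constant when there are three actions, but generically cannot when there are two actions and at least five states.

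## 1 INTRODUCTION

In a State-Adversarial MDP (SA-MDP), an adversary chooses what the agent sees. The SAMM-IRL paper (Anonymous, n.d.) studies Inverse Reinforcement Learning (IRL) in this model. Its expert satisfies Resilient State Optimality (RSO): it maximizes the worst-case return averaged over the initial state. That paper treats the perturbations as a source of error for the observer.

The perturbations also carry information. An observation that may stand for several states forces the expert to compromise between them, and the probabilities in that compromise vary continuously with the reward. We therefore ask: *how many dimensions of the reward does one RSO expert determine?*

Suppose that each observation can be produced from at most $b$ states. We show that the largest generic answer is $\kappa(m,b)$ dimensions per state, where

$$
\kappa(m,b)=\begin{cases} b-1, & b<m,\\[2pt] (m-1)^2/m, & b\ge m.\end{cases}\tag{1}
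$$

Each increase in $b$ adds one dimension per state until $b=m-1$. The next increase adds only $1/m$, and further increases add nothing. The upper bound holds for all dynamics and all linear features. We then prove lower bounds for arbitrary dynamics, for state-only rewards and for random grid worlds.

## 2 RELATED WORK

Ng & Russell (2000) described the polyhedral cone of rewards that make a policy optimal in an MDP. Metelli et al. (2023) and Skalse et al. (2023) studied its estimation and its invariances. For a generic reward this cone has full dimension. Entropy-regularized experts identify the reward up to shaping, and further assumptions or several experts can remove that ambiguity too (Cao et al., 2021; Rolland et al., 2022). Those results read the reward from an assumed law of suboptimal actions. Our expert is exactly optimal and unregularized.

Zhang et al. (2020) formalized SA-MDPs. The criterion called RSO by Anonymous (n.d.) also appears in Han et al. (2022). These works do not address identifiability.

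That mixed strategies impose indifference equations on payoffs is a standard idea in inverse game theory (Lin et al., 2014; Barbara et al., 2026); see Bergerault et al. (2026) for regularized Stackelberg games. In our setting the equations of different states share observations, and the difficulty is to count how many can carry independent information.

Choi & Kim (2011) studied IRL under passive partial observability. Montúfar et al. (2015) and Müller & Montúfar (2022) studied the geometry and randomization of optimal memoryless policies. Theorem 2 borrows from Montúfar et al. the idea of cutting the problem into convex slices. Our main count concerns point–hyperplane incidences, in the spirit of Whiteley (1989), and our extremal example is modeled on network utility maximization (Kelly et al., 1998). We know of no earlier bound on the dimension identified by an SA-MDP expert.

## 3 BACKGROUND

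### 3.1 STATE-ADVERSARIAL MDPS

Let $|\mathcal S|=n$ and $|\mathcal A|=m\ge2$. Fix a transition kernel $P$, a discount $\gamma\in(0,1)$, and an initial distribution $P_0$ **with full support**. In state $s$ the adversary shows an observation from a nonempty set $B(s)\subseteq\mathcal S$. Put $N(o)=\{s:o\in B(s)\}$, and assume $|N(o)|\le b$ for all $o$.

A policy assigns a distribution $\pi_o\in\Delta(\mathcal A)$ to each observation. A reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$ has rows $r_s$. We write $e_a$ for unit vectors and $\mathbf 1$ for the all-ones vector. Define

$$
(MV)(s,a)=V(s)-\gamma\sum_{s'}P(s'|s,a)V(s').
$$

The value of $\pi$ under an optimal adversary is the unique fixed point of a monotone Bellman contraction (Zhang et al., 2020). Equivalently, it is the unique $V$ whose *advantage* $\alpha=r-MV$ satisfies

$$
\min_{o\in B(s)}\langle\alpha_s,\pi_o\rangle=0\qquad\text{for all }s.\tag{2}
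$$

### 3.2 RESILIENT STATE OPTIMALITY

A policy is *RSO* if it maximizes $J(\pi)=\langle P_0,V\rangle$. Such a policy exists because $J$ is continuous. The function $J$ need not be concave, and we do not use the concavity asserted in Anonymous (n.d.).

Adding a shaping term $MU$ to $r$ (Ng et al., 1999) adds $U$ to every value function. It changes neither the advantages nor the RSO policies. Since $M$ is injective, $n(m-1)$ reward dimensions remain.

## 4 REWARD IDENTIFIABILITY IN SA-MDPS

### 4.1 THE IDENTIFIED DIMENSION

Call $(s,o)$ *active* if $o\in B(s)$ and $\langle\alpha_s,\pi_o\rangle=0$. Let $E(r,\pi)$ be the set of active pairs. A randomized stationary adversary is optimal against $\pi$ exactly when it uses only active pairs. We give the observer the model, the policy $\pi$, and the set $E(r,\pi)$.

**Definition 1** (Identified Dimension). *Let $r=\Phi w$, where $\Phi$ is a linear feature map and $w\in\mathbb R^k$, and let $\pi$ be RSO for $r$. Define*

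$$
F(w,\pi)=\{w':\ \pi\text{ is RSO for }\Phi w',\ \ E(\Phi w,\pi)\subseteq E(\Phi w',\pi)\},
$$

$$
\operatorname{id}(w,\pi)=k-\dim F(w,\pi).
$$

The set $F$ is semialgebraic, so its dimension is well defined. When no features are mentioned, $\Phi$ is the identity.

**Lemma 1** (Optimal Polytopes). *Let $V$ and $\alpha$ belong to an RSO policy. The RSO policies with value $V$ form the polytope $\prod_oQ_o$, where*

$$
Q_o=\{p\in\Delta(\mathcal A):\langle\alpha_s,p\rangle\ge0\text{ for all }s\in N(o)\}.
$$

**Definition 2** (Generic Expert). *A statement holds for a generic expert if it holds for almost every $w$ and, in each polytope of Lemma 1, for almost every $\pi$ with respect to Lebesgue measure on its affine hull.*

This excludes accidental ties in the reward and exceptional tie-breaking by the expert. The next two lemmas are the tools for our lower bounds.

**Lemma 2** (Indifference Equations). *For unrestricted rewards,*

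$$
\operatorname{id}(r,\pi)\ge\sum_s\big(\operatorname{rank}\{\pi_o:(s,o)\in E(r,\pi)\}-1\big).
$$

**Lemma 3** (Multipliers). *Every RSO policy has a multiplier: an array $d_{so}\ge0$, supported on active pairs, such that*

$$
\sum_o d_{s'o}=P_0(s')+\gamma\sum_{s,o,a}d_{so}\pi_o(a)P(s'|s,a),\qquad g_o:=\sum_sd_{so}\alpha_s\le0.\tag{3}
$$

*Each $g_o$ vanishes on the support of $\pi_o$. An open set that contains all such triples $(\pi,\alpha,d)$ for $(P,r)$ also contains those for all nearby $(P',r')$.*

*Proof.* See Appendix A.1 for all three lemmas. ∎

### 4.2 UPPER BOUNDS

**Theorem 1** (Ceiling on Identification). *Let $q=\min(m,b)$. In every SA-MDP and for every $\Phi$, a generic expert satisfies*

$$
\operatorname{id}(w,\pi)\le\Big(1-\frac1q\Big)\sum_s\min\{|B(s)|,m-1\}\le\kappa(m,b)\,n.\tag{4}
$$

*Proof Sketch.* Regard each $\alpha_s$ as a hyperplane and each $\pi_o$ as a point. A hyperplane contains at most $m-1$ linearly independent points, so there are at most $n(m-1)$ independent incidences. A point is held in place by inequalities, and fixing $\delta$ coordinates by inequalities takes at least $\delta+1$ of them. Since $\delta\le q-1$, at least a fraction $1/q$ of the incidences reveals nothing. Appendix A.2 gives the proof, which allows arbitrary dependencies among incidences. ∎

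For $b=1$ the bound is zero, as in an ordinary MDP. For unrestricted rewards, at least $n(1-1/m)$ dimensions beyond shaping remain hidden. Thus, when $n\ge3$, no adversary generically identifies the reward up to shaping and scale.

Now let observations come from a fixed known kernel $\beta(o|s)$ on any finite set. This covers sensor noise and a frozen attack, such as the one used in the inner loop of SAMM-IRL. Here $F$ is the set of weights that make $\pi$ an optimal memoryless policy. The optimal policies with a given state occupancy form a polytope, and genericity refers to these polytopes.

**Theorem 2** (Frozen Perturbations). *For every $\beta$ and $\Phi$, a generic expert satisfies $\operatorname{id}(w,\pi)\le n-1$.*

*Proof.* See Appendix A.3. ∎

### 4.3 SHARPNESS

**Theorem 3** (The Ceiling Is Attained). *Let $m,b\ge2$. Put $n_0=b+1$ if $b<m$, and $n_0=m(m-1)^{m-1}$ otherwise. For every multiple $n$ of $n_0$ and all $\gamma,P_0$, there are $P$ and $B$, with $s\in B(s)$ and $|N(o)|\le b$, and a nonempty open set of rewards on which every RSO policy satisfies*

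$$
\operatorname{id}(r,\pi)\ge\kappa(m,b)\,n.
$$

*Proof.* See Appendix A.4. ∎

By Theorem 1, equality holds generically on this set. For $m\ge3$ it exceeds the bound of Theorem 2, by a factor of about $m$ when $b\ge m$. The gain therefore requires an adversary that responds to the policy.

### 4.4 ARBITRARY DYNAMICS AND STATE-ONLY REWARDS

Theorem 3 uses specially chosen dynamics. For $b<m$ these are unnecessary. Number the states $0,\dots,n-1$, and define the *drifting sensor* by

$$
B(s)=\{s,\dots,s+b-1\}\cap\mathcal S.
$$

**Theorem 4** (Every Transition Kernel). *Use the drifting sensor with $2\le b<m$ and $n\ge2b-1$. For all $\gamma,P_0$ there is a reward $r^\circ$ such that, for every $P$, the following hold on a neighborhood of $(P,r^\circ)$.*

1. *The RSO policy $\pi$ is unique, and every pair with $o\in B(s)$ is active.*
2. *$\operatorname{id}(r,\pi)\ge(b-1)(n-b)$.*
3. *The rewards that have $\pi$ as their unique RSO policy lie in a subspace of codimension at least $(b-1)(n-b-1)$.*

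*Proof.* See Appendix A.5. ∎

Part 3 uses only $\pi$. It therefore applies to an observer who sees only believed states and actions. In an ordinary MDP, the corresponding set of rewards is open.

**Theorem 5** (Three Actions Suffice, Two Do Not). *Consider state-only rewards $r(s,a)=w(s)$.*

1. *Let $m,n\ge3$, and use the drifting sensor with $b=2$. For all $\gamma,P_0$ there is a nonempty open set of pairs $(P,w)$ on which the RSO policy is unique and*
$$F(w,\pi)=\{cw+c'\mathbf 1:c\ge0,\ c'\in\mathbb R\}.$$
2. *If $m=2$, a generic expert has $\dim F(w,\pi)\ge n/2$ in every SA-MDP. The conclusion of part 1 then fails for $n\ge5$.*

*Proof.* See Appendix A.6. ∎

Recovery in part 1 is a linear computation. Find a nonconstant solution $V'$ of

$$
\sum_{a,s'}\big(\pi_{s+1}(a)-\pi_s(a)\big)P(s'|s,a)V'(s')=0,\qquad 1\le s\le n-2,\tag{5}
$$

and set $w'(s)=\langle(MV')_s,\pi_s\rangle$. Exactly one of $\pm w'$ is feasible.

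## 5 EXAMPLES AND RESULTS

### 5.1 A THREE-STATE EXAMPLE

Take three absorbing states, uniform $P_0$, and the drifting sensor with $b=2$. For $t>0$, let

$$
r_0=100(0,-1,-1),\qquad r_1=10(0,1,-t),\qquad r_2=(0,0,1).
$$

Without an adversary, the expert plays action $s$ in state $s$ for every $t$. With the adversary, put $\lambda=1/(10(1+t))$. Then

$$
3(1-\gamma)J(\pi)\le\langle r_0+(1-\lambda)r_1,\pi_1\rangle+\langle\lambda r_1+r_2,\pi_2\rangle\le\frac1{1+t}.
$$

Equality holds throughout exactly when $\pi_0=\pi_1=e_0$ and $\pi_2=(0,t,1)/(1+t)$. The observer reads off $t=\pi_2(1)/\pi_2(2)$.

### 5.2 RANDOM GRID WORLDS

The open sets above may be small. Nevertheless, revealing linearly many dimensions is typical. Let $\mathcal S=\{1,\dots,L\}^2$ with the $\ell_1$ distance and uniform $P_0$. Let $B(s)$ be the ball of radius one in $\mathcal S$, and let $P$ be any kernel that moves a distance of at most one per step.

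**Theorem 6** (Gaussian Rewards). *Let $m\ge3$, and let the entries of $r$ be independent standard Gaussians. There is $c=c(\gamma,m)>0$ such that, with probability tending to one as $L\to\infty$, every RSO policy satisfies $\operatorname{id}(r,\pi)\ge cn$.*

*Proof.* See Appendix A.7. ∎

Without the adversary, the identified dimension in this model is zero almost surely.

## 6 CONCLUSION

A responsive adversary can make one exactly optimal expert reveal a fraction $1-1/m$ of the reward dimensions modulo shaping, and generically no more. With three actions, this can determine a state-only reward.

These results assume exact knowledge of the policy. The reward scales in Theorem 4 are exponentially separated, and our constant in Theorem 6 is small. The sample complexity of recovery and the true constant for random grids remain open.

## A PROOFS

We use the performance difference identity (Kakade & Langford, 2002). For policies $\sigma,\sigma'$ acting on true states,

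$$
\langle P_0,V^{\sigma'}-V^\sigma\rangle=\sum_s\rho^{\sigma'}(s)\,\langle(r-MV^\sigma)_s,\sigma'_s-\sigma_s\rangle,\tag{6}
$$

where $\rho^{\sigma'}(s)=\sum_t\gamma^t\Pr_{\sigma'}(S_t=s)$ is the state occupancy.

### A.1 PROOFS OF THE LEMMAS

*Lemma 1.* A policy with value $V$ lies in $\prod_oQ_o$ by (2). Conversely, a policy in this product has value at least $V$, by monotonicity of the Bellman operator. Optimality and full support of $P_0$ force equality. ∎

*Lemma 2.* Every feasible reward has the form $\alpha'+MV'$, where $\alpha'_s$ is orthogonal to each $\pi_o$ with $(s,o)\in E(r,\pi)$. If these vectors have rank $j_s$, such rewards lie in a subspace of dimension at most $n+\sum_s(m-j_s)$. ∎

*Lemma 3.* The function $J$ is the minimum of finitely many smooth returns, one for each deterministic adversary $\nu$. By full support of $P_0$, an adversary attaining this minimum at $\pi$ has value $V$ and uses only active pairs.

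For such $\nu$, put $d^\nu_{so}=\rho^{\pi\circ\nu}(s)\,1[\nu(s)=o]$. This array satisfies the flow equation in (3). By (6), the derivative of the corresponding return at $\pi$ toward $\pi'$ is $\sum_{s,o}d^\nu_{so}\langle\alpha_s,\pi'_o\rangle$. For every $\pi'$, the minimum of these derivatives is nonpositive.

The minimax theorem gives a convex combination $d$ of the $d^\nu$ with $\sum_o\max_ag_o(a)\le0$. Since $\langle g_o,\pi_o\rangle=0$, each maximum is nonnegative. Hence $g_o\le0$, with equality on the support of $\pi_o$.

Every multiplier has total mass $1/(1-\gamma)$, and $V$ is jointly continuous in $(P,r,\pi)$. Along a convergent sequence of data, the triples are therefore bounded, and each limit point is a triple for the limiting data. This proves the last claim. ∎

### A.2 PROOF OF THEOREM 1

Let $\mathbb K$ be the countable field generated by the entries of $P,P_0,\gamma,\Phi$. For real tuples $x,y$, let $h(x|y)$ be the transcendence degree of $\mathbb K(x,y)$ over $\mathbb K(y)$, and let $h(x)$ be that of $\mathbb K(x)$ over $\mathbb K$. Then $h(x,y)=h(y)+h(x|y)$, and further conditioning cannot increase $h$. We need two standard facts.

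**(a)** If a semialgebraic set defined over $\mathbb K(y)$ contains $x$, its dimension is at least $h(x|y)$. Indeed, project onto coordinates that form a transcendence basis. By Tarski–Seidenberg quantifier elimination (Bochnak et al., 1998), the image is defined over the same field. It contains a point at which no nonzero polynomial over that field vanishes, so it has interior.

**(b)** In a polytope $Q$ defined over $\mathbb K(y)$, every point has $h(x|y)\le\dim Q$, and almost every point has equality. This follows by parametrizing the affine hull over $\mathbb K(y)$ and discarding countably many hypersurfaces. The inequality also holds in affine spaces.

**Step 1: reduction to a count.** Almost every $w$ has $h(w)=k$. Fix such a $w$ and an optimal value $V$, and put $\ell_o=\dim Q_o$. Almost every $\pi\in\prod_oQ_o$ lies in the relative interior and has $h(\pi|w,V)=\sum_o\ell_o$.

The active set is finite combinatorial data, so $F(w,\pi)$ is defined over $\mathbb K(\pi)$. By (a),

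$$
\operatorname{id}(w,\pi)\le k-h(w|\pi)=h(\pi)-h(\pi|w)\le h(\pi)-\sum_o\ell_o.\tag{7}
$$

**Step 2: one observation.** Order the observations and fix $o$. For each $s$ with $\alpha_s\ne0$ and $(s,o)$ active, let

$$
W_s=\operatorname{span}\{\pi_{o'}:o'<o,\ (s,o')\text{ active}\}.
$$

Call $s$ *old* at $o$ if $\pi_o\in W_s$, and *new* otherwise. Let $c_o\le b$ be the number of new states.

Let $Y_o$ be the affine space of vectors that sum to one, vanish outside $\operatorname{supp}\pi_o$, and lie in $W_s$ for every old $s$. It contains $\pi_o$ and is defined over $\mathbb K(\pi_{<o})$. Thus $h(\pi_o|\pi_{<o})\le\dim Y_o$, and (7) gives

$$
\operatorname{id}(w,\pi)\le\sum_o\delta_o,\qquad\delta_o=\max\{\dim Y_o-\ell_o,0\}.
$$

On the direction space of $Y_o$, define $\Lambda z=(\langle\alpha_s,z\rangle)_{s\text{ new}}\in\mathbb R^{c_o}$. Suppose $\Lambda z\ge0$. Old states have $\langle\alpha_s,z\rangle=0$, and inactive constraints have slack. Hence $\pi_o+\epsilon z\in Q_o$ for small $\epsilon>0$. Since $\pi_o$ is in the relative interior, also $\pi_o-\epsilon z\in Q_o$ for small $\epsilon$. This forces $\Lambda z=0$.

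It follows that $\dim\ker\Lambda\le\ell_o$, and that $\Lambda$ is not onto when $c_o\ge1$. Thus $\delta_o>0$ implies $c_o\ge\delta_o+1$. Together with $\dim Y_o\le m-1$ and $c_o\le b$, this gives $\delta_o\le q-1$. Therefore

$$
\delta_o\le(1-1/q)\,c_o.
$$

**Step 3: summation.** The vectors $\pi_o$ at which a given state $s$ is new are linearly independent and orthogonal to $\alpha_s\ne0$. There are at most $\min\{|B(s)|,m-1\}$ of them. Summing proves the first inequality in (4).

For the second, bound the sum by $\sum_s|B(s)|\le nb$ when $b<m$, and by $n(m-1)$ otherwise. ∎

### A.3 PROOF OF THEOREM 2

Adjoin the entries of $\beta$ to $\mathbb K$. A policy has occupancy $\rho$ exactly when

$$
\rho(s')=P_0(s')+\gamma\sum_{s,o,a}\rho(s)\beta(o|s)\pi_o(a)P(s'|s,a)\qquad\text{for all }s'.
$$

For fixed $\rho$ these equations define a polytope of policies, on which the return is linear. The optimal policies with occupancy $\rho$ form a face $X$. Like every face, it is defined over $\mathbb K(\rho)$.

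For almost every $\pi\in X$, we have $h(\pi|w)\ge h(\pi|w,\rho)=\dim X$. Also $h(\pi)\le h(\rho)+\dim X$. As in (7), $\operatorname{id}(w,\pi)\le h(\rho)$ for almost every $w$. Finally, $h(\rho)\le n-1$ because $\sum_s\rho(s)=1/(1-\gamma)$. ∎

### A.4 PROOF OF THEOREM 3

**Step 1: the perturbation sets.** We construct a set $T\subseteq\mathcal S$, colors $\chi:\mathcal S\to\mathcal A$, numbers $x_s\in(0,1)$, and sets $N(o)\ni o$ for $o\in T$, with two properties.

- The states in $N(o)$ have distinct colors, and $p_o:=\sum_{s\in N(o)}x_se_{\chi(s)}$ is a probability vector.
- Each state lies in exactly $\min(b,m-1)$ of these sets, and the corresponding vectors $p_o$ are linearly independent.

For $o\notin T$ we set $N(o)=\{o\}$. This determines $B$. It suffices to construct one block of $n_0$ states and take disjoint copies.

*Case $b<m$.* Take $T=\mathcal S=\{0,\dots,b\}$, with $\chi(s)=s$ and $x_s=1/b$. Let $N(o)$ contain every state except $o+1 \bmod (b+1)$. All $b+1$ vectors $p_o$ are independent.

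*Case $b\ge m$.* Let $T$ be the set of maps $f:\mathcal A\to\mathcal A$ without fixed points. The states are the pairs $(a,f|_{\mathcal A\setminus\{a\}})$, and $N(f)$ consists of the $m$ pairs arising from $f$. Give such a state the color $a$ and the number

$$
x_s=\frac{1+|f^{-1}(a)|}{2m}.
$$

This does not depend on $f(a)$, because $f(a)\ne a$. We get $p_f=(\mathbf 1+\sum_ae_{f(a)})/(2m)$.

The $m-1$ maps incident to a state of color $a$ differ only in $f(a)$. Their probability vectors are affinely independent, hence linearly independent. The incidence graph has degrees $m$ and $m-1$, so Hall's theorem matches each $f$ to a distinct state in $N(f)$. Identify $f$ with that state. Note that $|T|=n(m-1)/m$.

**Step 2: the dynamics.** Put

$$
\theta_s=\tfrac14\mathbf 1+\tfrac12e_{\chi(s)}+\xi_s,\qquad D_s=(1-\gamma)\mathbf 1+\gamma\theta_s,
$$

where $\xi$ is chosen below. Under action $a$, state $s$ is resampled from $P_0$ with probability $\theta_s(a)$, and otherwise stays fixed.

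Define the $\mathcal S\times T$ matrix $H$ by $H_{so}=\langle D_s,p_o\rangle$ for $s\in N(o)$, and zero otherwise. We need $H$ to have full column rank.

If $b<m$, take $\xi=0$. Each block of $H$ is then a positive multiple of the all-ones matrix minus a permutation matrix, which is nonsingular.

If $b\ge m$, independence of the incident $p_o$ lets us vary the permitted entries of $H$ independently through $\xi$. These include the diagonal, so the $T\times T$ minor is a nonzero polynomial in $\xi$. Choose $\xi$ outside its zero set, with $\|\xi\|_\infty<(1-\gamma)/(2m)$.

**Step 3: the base reward.** Set

$$
C_s=\frac{\sum_oH_{so}}{P_0(s)},\qquad r^\circ_s=C_s(e_{\chi(s)}-x_s\mathbf 1).
$$

The policy that plays $p_o$ on $T$ and $e_{\chi(o)}$ elsewhere has value zero.

For $o\in T$ and $p\in\Delta(\mathcal A)$, write $z=p-p_o$ and $z_s=z(\chi(s))$. Define

$$
G_o(p):=\sum_{s\in N(o)}\frac{H_{so}z_s}{\langle D_s,p\rangle}
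=\sum_{s\in N(o)}z_s-\gamma\sum_{s\in N(o)}\frac{z_s\big(z_s/2+\langle\xi_s,z\rangle\big)}{\langle D_s,p\rangle}.
$$

The first sum on the right is nonpositive, and the denominators lie in $[1-\gamma,1]$. If $b<m$, the last sum is positive unless every $z_s$ vanishes, which forces $p=p_o$. If $b\ge m$, it is at least $\big(\tfrac12-\tfrac{m\|\xi\|_\infty}{1-\gamma}\big)\|z\|_2^2$. In both cases $G_o(p)<0$ for $p\ne p_o$.

Let $\pi$ have value $V$ and return $J\ge0$, and put $U=V-J\mathbf 1$. Then $(MV)_s=U(s)D_s+(1-\gamma)J\mathbf 1$. So (2) gives, for $o\in B(s)$,

$$
U(s)\le\frac{\langle r^\circ_s,\pi_o\rangle-(1-\gamma)J}{\langle D_s,\pi_o\rangle}.
$$

Multiply by $H_{so}/C_s$ and sum over $o\in T$ and $s\in N(o)$. The left side becomes $\langle P_0,U\rangle=0$. The right side becomes $\sum_oG_o(\pi_o)$ minus a positive multiple of $J$. Hence $J=0$ and $\pi_o=p_o$ on $T$. Then $U\le0$ has mean zero, so $V=0$.

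Thus every RSO policy for $r^\circ$ has $\alpha=r^\circ$ and agrees with $p$ on $T$.

**Step 4: persistence.** For these dynamics, the flow equation in (3) becomes

$$
\sum_od_{so}\langle D_s,\pi_o\rangle=ZP_0(s)\quad\text{for all }s,\text{ with some }Z\ge1.\tag{8}
$$

Consider a multiplier at $r^\circ$. For $o\notin T$, the inequality $g_o\le0$ forces $d_{oo}=0$. For $o\in T$, the vanishing of $g_o$ on $\operatorname{supp}p_o$ forces $d_{so}C_s$ to have a common value $\mu_o$ over $s\in N(o)$. Equation (8) now reads $H\mu=ZH\mathbf 1$. Full column rank gives $\mu=Z\mathbf 1>0$.

By Lemma 3, the following hold for all $r$ near $r^\circ$ and all their RSO policies. Every pair with $o\in T$ and $s\in N(o)$ is active. At each state, the corresponding $\pi_o$ are independent. If $b<m$, Lemma 2 finishes the proof.

**Step 5: the remaining dimensions when $b\ge m$.** Shrink the neighborhood so that each $\alpha_s$ has entries of both signs. Require also, for $o\in T$, that $\pi_o$ have full support and that $\{\alpha_s:s\in N(o)\}$ have rank at least $m-1$. These are open conditions that hold at $r^\circ$. The rank is then exactly $m-1$, since the vectors are orthogonal to $\pi_o$. Let $(y_{so})_s$ span their linear relations.

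Take any feasible $r'$, with advantage $\alpha'$ and multiplier $d'$. Each state has $m-1$ independent active points, so $\alpha'_s=t_s\alpha_s$ for some $t\in\mathbb R^{\mathcal S}$.

For $o\notin T$, (3) gives $d'_{oo}t_o=0$. For $o\in T$, full support gives $\sum_sd'_{so}t_s\alpha_s=0$, so $d'_{so}t_s=\mu'_oy_{so}$ for some $\mu'_o$. Multiplying (8) by $t_s$ yields

$$
P_0(s)\,t_s=\sum_{o\in T:\,s\in N(o)}\frac{\mu'_o}{Z'}\,y_{so}\langle D_s,\pi_o\rangle.
$$

Thus $t$ lies in a fixed subspace of dimension at most $|T|$. Allowing for shaping, $\dim F\le n+|T|$. Therefore

$$
\operatorname{id}(r,\pi)\ge n(m-1)-\frac{n(m-1)}m=\frac{n(m-1)^2}{m}.\qquad∎
$$

### A.5 PROOF OF THEOREM 4

Put $\eta=(1-\gamma)\min_sP_0(s)/2$ and $\epsilon=\eta/(2b^2)$.

**Step 1: a global certificate.** Suppose that a reward $\alpha$ admits weights $\lambda_{so}\ge0$ such that, for every $o$,

$$
\alpha_o+\sum_{s\in N(o),\,s<o}\lambda_{so}\alpha_s\le0,\qquad\sum_s\lambda_{so}\le\eta'<\eta.\tag{9}
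$$

We claim that every policy with $J\ge0$ under this reward has $V=0$.

By (2), $\langle\alpha_s,\pi_o\rangle\ge-2\|V\|_\infty$ for $s\in N(o)$. Hence $\langle\alpha_o,\pi_o\rangle\le2\eta'\|V\|_\infty$. Since $o\in B(o)$, we also have $V(o)\le\langle\alpha_o,\pi_o\rangle+\gamma\max V$. Thus

$$
(1-\gamma)\max V\le2\eta'\|V\|_\infty.
$$

On the other hand, $J\ge0$ gives $\max V\ge\min_sP_0(s)\,\|V\|_\infty$. Together these force $V=0$.

**Step 2: the base reward.** Number the actions from $0$, and write $\bar s=s\bmod(b+1)$. Let $r^\circ_s=\epsilon^su_s$, where

$$
u_0=e_0-\mathbf 1,\qquad u_s=e_s-e_b\ \ (1\le s<b),\qquad u_s=e_{\bar s}-\tfrac1b\mathbf 1\ \ (s\ge b).
$$

Put $p_o=e_0$ for $o<b$, and $p_o=\frac1b\sum_{s\in N(o)}e_{\bar s}$ for $o\ge b$. Then $\langle u_s,p_o\rangle=0$ whenever $s\in N(o)$, so $p$ has value zero.

For $o\ge b$ and $s\in N(o)$, let $y_{so}=1$, except that $y_{bo}=1+|\{s\in N(o):s<b\}|$ when $b\in N(o)$. Since $u_s+u_b=e_s-\frac1b\mathbf 1$ for $1\le s<b$,

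$$
\sum_{s\in N(o)}y_{so}u_s=bp_o-\mathbf 1.\tag{10}
$$

The right side is zero on $\operatorname{supp}p_o$ and negative elsewhere. Restricted to that support, these $b$ vectors $u_s$ have rank $b-1$. So $y_{\cdot o}$ is their only relation there, up to scale.

Now $r^\circ$ satisfies (9) with $\eta'=2b\epsilon$. For $o\ge b$, take $\lambda_{so}=\epsilon^{o-s}y_{so}/y_{oo}$. For $1\le o<b$, take $\lambda_{0o}=2\epsilon^o$ and all other weights zero. For $o=0$, use $u_0\le0$.

Every RSO policy therefore has $V=0$. Moreover $Q_o=\{p_o\}$. For $o<b$ this follows from the constraint of state $0$. For $o\ge b$ it follows from (10) and the rank statement. Thus $p$ is the unique RSO policy.

**Step 3: the multipliers at $r^\circ$.** For $o\ge b$ and $s<o$, uniqueness of the relation gives $d_{so}=\lambda_{so}d_{oo}\le2b\epsilon/(1-\gamma)$. Such entries contribute less than $P_0(s)/2$ to row $s$, whose sum is at least $P_0(s)$.

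Hence $d_{ss}>0$ for $s\ge b$, and so $d_{so}>0$ whenever $o\ge b$ and $s\in N(o)$. By (10), $g_o<0$ outside $\operatorname{supp}p_o$ for these $o$. Likewise, every $s<b$ has $d_{so}>0$ for some $o<b$.

Finally, some $o^*<b$ has $d_{0o^*}\ge P_0(0)/b$. For $a\ne0$,

$$
g_{o^*}(a)\le-P_0(0)/b+\epsilon/(1-\gamma)<0.
$$

**Step 4: nearby data.** By Lemma 3, these sign conditions persist near $(P,r^\circ)$, with $\pi$ near $p$ and $\alpha$ near $r^\circ$. All pairs with $o\ge b$ remain active, and $\operatorname{supp}\pi_o=\operatorname{supp}p_o$ for those observations.

For some $o^*<b$, we have $\pi_{o^*}=e_0$ and $(0,o^*)$ is active. Thus $\alpha_0(0)=0$, while the other entries of $\alpha_0$ are negative. This forces $\pi_o=e_0$ for all $o<b$. Each $s<b$ has an active pair with $o<b$, so $\alpha_s(0)=0$. Therefore all pairs are active.

The advantage $\alpha$ still satisfies (9). Use $d_{so}/d_{oo}$ for $o\ge b$, and the previous weights for $o<b$. The reward $\alpha$ has the same RSO policies as $r$, and gives $\pi$ value zero. By Step 1 all of these policies have value zero under $\alpha$. The argument of Step 2, with $g_o$ in place of (10), gives $Q_o=\{\pi_o\}$. This proves part 1.

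**Step 5: ranks.** For $o\ge b$, any $b+1$ consecutive vectors $p_o$ are independent. For $1\le s<b$, the vectors $p_b,\dots,p_{s+b-1}$ all satisfy $\langle u_b,\cdot\rangle=0$, whereas $e_0$ does not.

The rank at state $s$ is therefore at least $s+1$ for $s<b$, and at least $\min(b,n-s)$ for $s\ge b$. These bounds persist near $p$ and sum to $b(n-b)+b$. Lemma 2 gives part 2.

For part 3, suppose that $\pi$ is the unique RSO policy for $r'$, and fix $o\ge b$. The zero-sum vectors supported on $\operatorname{supp}\pi_o$ form a space of dimension $b-1$. Any $b-1$ linear forms on this space are simultaneously nonnegative at some nonzero vector. So if fewer than $b$ pairs $(s,o)$ were active for $r'$, Lemma 1 would give a second RSO policy.

Thus every pair with $o\ge b$ is active for $r'$. The pair $(0,0)$ is also active, because $\pi$ is constant on $B(0)$. Using only these pairs lowers the rank bound by one at each of the states $1,\dots,b-1$. The count in Lemma 2 gives part 3. ∎

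### A.6 PROOF OF THEOREM 5

Part 2 is Theorem 1 with $k=n$ and $m=2$.

For part 1, take $r^\circ$ and $p$ from Appendix A.5 with $b=2$. They do not depend on $P$. Choose a unit vector $v\perp\mathbf 1$ in $\mathbb R^{\mathcal S}$ and a basis $v_1,\dots,v_{n-2}$ of $\{\mathbf 1,v\}^\perp$. For $1\le s\le n-2$, put $z_s=p_{s+1}-p_s\ne0$. Define

$$
P^\circ(\cdot|s,a)=\tfrac1n\mathbf 1+\tau\big(r^\circ(s,a)v+z_s(a)v_s\big),
$$

omitting the last term for $s=0$ and $s=n-1$. For small $\tau>0$, this is a strictly positive kernel.

Under $P^\circ$, the state-only reward $v$ equals $Mv+\gamma\tau r^\circ$. After shaping and rescaling, Theorem 4 therefore applies to all $(P,w)$ near $(P^\circ,v)$. The unique RSO policy is near $p$. Its value $V$ is near $v$, and so is nonconstant.

At the base point, row $s$ of the system (5) is $\tau\|z_s\|_2^2\,v_s$. The system therefore has rank $n-2$ throughout a neighborhood.

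Let $w'$ be feasible, with value $V'$. Subtracting the equations for the active pairs $(s,s)$ and $(s,s+1)$ shows that $V'$ solves (5). So do $V$ and $\mathbf 1$. Hence $V'=cV+c''\mathbf 1$, which gives

$$
w'=cw+(1-\gamma)c''\mathbf 1,\qquad\alpha'=c\alpha.
$$

Both $\alpha_0(2)$ and $\alpha_1(2)$ are negative. If $c<0$, the inequalities $g_0(2)\le0$ and $g_1(2)\le0$ for $w'$ force $d_{00}=d_{01}=0$. This contradicts the flow equation at state $0$. Thus $c\ge0$. Conversely, every $cw+c'\mathbf 1$ with $c\ge0$ is feasible. ∎

### A.7 PROOF OF THEOREM 6

Put $\Gamma=\sum_{t\ge0}(2t+1)^2\gamma^t$. Multiply all occupancies and multipliers by $n$. Since $P_0$ is uniform and moves are local, every occupancy then lies in $[1,\Gamma]$. So does every row sum of a multiplier, which by (3) is an occupancy under a randomized adversary.

Below, $K$ denotes constants depending only on $\gamma$. We choose $C$ large compared with them.

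**Step 1: good sites.** Extend $r$ to an independent Gaussian field on $\mathbb Z^2$. For a site $x$, put $s_i=x+(2i,0)$ for $i=0,1,2$. Let

$$
u_0=e_0-\mathbf 1,\quad u_1=e_1-e_2,\quad u_2=e_2-\tfrac12\mathbf 1,\qquad C_i=(4\Gamma)^{2-i}C.
$$

Let $r^\circ$ equal $C_iu_i$ at $s_i$ and zero elsewhere. Call $x$ *good* if

$$
\|r_s-r^\circ_s\|_\infty\le1+\operatorname{dist}(s,x)\qquad\text{for all }s\in\mathbb Z^2.
$$

These conditions are independent, each has positive probability, and their failure probabilities are summable. So $x$ is good with positive probability. The good sites are a translation-equivariant function of an i.i.d. field. By the ergodic theorem, there is $c>0$ such that, with probability tending to one, at least $cn$ good sites have $s_0,s_1,s_2\in\mathcal S$.

Fix such a site and an RSO policy $\pi$. By Lemma 2, it suffices to find two active pairs at $s_1$ with different action distributions.

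**Step 2: a local comparison.** Put $y_i=\min_{o\in B(s_i)}\langle u_i,\pi_o\rangle$. Obtain $\pi'$ from $\pi$ by playing $e_0$ on $B(s_0)$, and $(e_1+e_2)/2$ on $(B(s_1)\cup B(s_2))\setminus B(s_0)$. Since $B(s_0)\cap B(s_2)=\varnothing$, this policy earns zero from $r^\circ$ against every adversary.

Let $\nu'$ be optimal against $\pi'$ for $r$. Let $\nu$ agree with $\nu'$, except that it attains $y_i$ at each $s_i$. The policies $\pi\circ\nu$ and $\pi'\circ\nu'$ differ only within distance six of $x$.

Under $r-r^\circ$, every value at $s$ has absolute value at most $K(1+\operatorname{dist}(s,x))$. By (6), the two returns from $r-r^\circ$ differ by at most $K/n$. Since $\pi$ is RSO, the return of $\pi\circ\nu$ from $r$ is at least that of $\pi'\circ\nu'$. Therefore

$$
\sum_i\rho_iC_iy_i\ge-K\qquad\text{for some }\rho_i\in[1,\Gamma].\tag{11}
$$

Consecutive balls $B(s_i)$ intersect, and the vectors $u_0$, $u_0+u_1$ and $u_1+2u_2$ are nonpositive. In terms of positive and negative parts, this gives $y_0^+=0$ and $y_i^+\le y_{i-1}^-$ for $i=1,2$.

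The positive terms in (11) thus total at most $\frac14\sum_iC_iy_i^-$. It follows that $\sum_iC_iy_i^-\le K$, and hence $C_i|y_i|\le K$ for each $i$.

**Step 3: the advantage.** We now have

$$
\Big|\min_{o\in B(s)}\langle r_s,\pi_o\rangle\Big|\le K(1+\operatorname{dist}(s,x))\qquad\text{for all }s.
$$

Every adversary concedes at least this minimum at each step, and the greedy adversary concedes exactly it. Hence $|V(s)|\le K(1+\operatorname{dist}(s,x))$. Within distance six of $x$, it follows that $\|\alpha_s-r^\circ_s\|_\infty\le K$. For $o\in B(s_1)\cup B(s_2)$, (3) then gives

$$
\sum_id_{s_io}C_iu_i\le K\mathbf 1.\tag{12}
$$

**Step 4: two active observations.** Some $o'\in B(s_2)$ has $d_{s_2o'}\ge1/5$, and $o'\notin B(s_0)$. Coordinate $2$ of (12) gives $C/10-d_{s_1o'}C_1\le K$. For large $C$, the pair $(s_1,o')$ is therefore active. Since $(s_2,o')$ is also active,

$$
|\pi_{o'}(2)-1/2|\le K/C.
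$$

Some $o\in B(s_1)$ has $d_{s_1o}\ge1/5$, so $(s_1,o)$ is active. Coordinate $1$ of (12) gives

$$
\tfrac45\Gamma C-\tfrac12\Gamma C-d_{s_0o}C_0\le K.
$$

For large $C$, the pair $(s_0,o)$ is therefore active, which gives $\pi_o(0)\ge1-K/C$.

Thus $\pi_o\ne\pi_{o'}$ once $C$ is large enough. Distinct good sites give distinct states $s_1$, and each contributes at least one to the bound in Lemma 2. ∎
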